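\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[inline]{enumitem}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bX{\mathbf{X}}
\def\mmd{\mathrm{MMD}}

\title{An Elementary Proof of the Generalization Guarantee\\
for Causally Motivated Shortcut Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be steered away from a shortcut by reweighting its training
data and constraining a maximum mean discrepancy (MMD) between groups. Makar et
al.\ (2022) support this method with bounds on Rademacher complexity, on the
weighted learning gap, and on the change in risk under distribution shift. We
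prove all three from one identity and three short lemmas. The proof uses no
covering numbers, no Gaussian processes, and no result from learning theory as
a black box. It also halves the complexity bounds and removes a logarithmic
factor from the learning gap.
\end{abstract}

\section{INTRODUCTION}

A feature that predicts the label during training may stop doing so after
deployment. \citet{makar2022} study the case where an auxiliary label marks such
a feature. They reweight the data to make the two labels independent, and ask
that the learned representation have nearly the same distribution for both
values of the auxiliary label.

Their main theoretical result is that this constraint controls the difference
between the risk on a shifted distribution and the weighted training risk. It
has three parts: a bound on the structural risk gap (their Proposition~2),
Rademacher complexity bounds (their Proposition~5), and the resulting bound on
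the weighted learning gap (their Appendix~E.1). The first rests on a lemma
proved by contradiction. The second splits the weight vector and quotes the
standard bound for linear classes. The third passes from Rademacher to Gaussian
complexity, then to covering numbers by Sudakov minoration, and then to a
theorem of \citet{cortes2010}.

Here, we give a direct proof of the whole result. Our contributions are as
follows:
\begin{enumerate*}[label={(\arabic*)}]
\item We obtain the structural bound from a single identity.
\item We obtain both complexity bounds as the endpoints of one inequality.
\item We bound the weighted learning gap by handling one example at a time.
One replacement step does the work of both symmetrization and contraction, and
the same step accounts for the sigmoid in the complexity bounds.
\end{enumerate*}
The saving is modest for the complexity bounds, whose original proof is short,
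and largest for the learning gap. Section~\ref{sec:learning} compares the
statements, including one constant in a supplementary unweighted bound that we
do not recover.

\section{PRELIMINARIES}

\textbf{Setup.}
An example is $Z=(\bX,Y,V)$, with input $\bX\in\R^d$, label $Y\in\{0,1\}$ and
auxiliary label $V\in\{0,1\}$. We observe $n$ independent examples from a source
distribution $P_s$ under which all four label pairs have positive probability.
A predictor has the form $f=h(\phi(\bx))$. Its risk is
$R_P(f)=\E_P\,\ell(f(\bX),Y)$, where $\ell$ is the logistic loss.

\subsection{Target Distributions and Weights}

The family $\cP$ consists of the distributions
$P_s(\bX\mid Y,V)P_s(Y)P_t(V\mid Y)$, with $P_t(V\mid Y)$ arbitrary. This is all
that we use of the causal model. The unconfounded member $P^\circ$ has
$P^\circ(V\mid Y)=P_s(V)$. Its density with respect to $P_s$ is
\[
u(Z)=\frac{P_s(Y)P_s(V)}{P_s(Y,V)}.
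\]
Write $u_i=u(Z_i)$, $\Lambda=\E_{P_s}u^2$ and $C=\max u$. The weighted empirical
risk uses normalized weights:
\[
\hat R^{\bu}_{P_s}(f)=\frac{\sum_i u_i\,\ell(f(\bX_i),Y_i)}{\sum_i u_i}.
\]

\subsection{The MMD Constraint}

Let $\E_v$ denote expectation under $P^\circ(\,\cdot\mid V=v)$. Given a class
$\Omega$ of test functions that is closed under negation, set
\[
\mmd(\phi)=\sup_{\omega\in\Omega}\,(\E_0-\E_1)\,\omega(\phi(\bX)).
\]
In the linear case, $\phi(\bx)=\bw^\top\bx$ and $h$ is the sigmoid $\sigma$. For
$A,\tau\ge0$, the two classes of interest are
\[
\cF_{L_2}=\{\sigma(\bw^\top\bx):\|\bw\|\le A\},\qquad
\cF_{L_2,\mmd}=\{f\in\cF_{L_2}:\mmd(\phi)\le\tau\},
\]
where $\|\cdot\|$ is the Euclidean norm. The Rademacher complexity of a class is
$\mathfrak R(\cF)=\E\sup_{f\in\cF}\frac1n\sum_i\epsilon_if(\bX_i)$, with
independent uniform signs $\epsilon_i$.

\textbf{Assumptions for the linear case.}
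Let $\Delta=\E_0\bX-\E_1\bX$ be nonzero, and let $\Pi$ be the orthogonal
projection onto its span. Inputs satisfy $\|\Pi\bx\|\le B_\perp$ and
$\|(I-\Pi)\bx\|\le B_\parallel$. The class $\Omega$ contains the identity
function, so that every predictor in $\cF_{L_2,\mmd}$ satisfies
\begin{equation}\label{eq:slab}
|\bw^\top\Delta|=|(\E_0-\E_1)\,\phi(\bX)|\le\tau.
\end{equation}
Both assumptions on $\Omega$ are used by \citet{makar2022} in the proof of
their Proposition~4.

\section{APPROACH}

\textbf{Linear functions.}
The constraints enter through one family of constants,
\[
K_\theta=A\sqrt{B_\parallel^2+(1-\theta)^2B_\perp^2}
+\theta\,\frac{\tau B_\perp}{\|\Delta\|},
\qquad K=\min_{0\le\theta\le1}K_\theta .
\]
Here $\theta$ is the fraction of the direction $\Delta$ that is charged to the
MMD constraint. The rest is charged to the norm constraint
(Lemma~\ref{lem:linear}).

\textbf{Nonlinear functions.}
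To bound the expected maximum of a centered sum, we compare the maximizer with
an independent copy of itself. This replaces one nonlinear summand by a linear
one, and $n$ replacements leave a linear problem (Lemma~\ref{lem:replace}).

\textbf{Weights.}
Deleting example $i$ changes the relevant maximum by at most a multiple of
$u_i$, which gives a tail bound (Lemma~\ref{lem:tail}). We clear the
denominator $\sum_i u_i$ first, so that it needs no tail bound of its own.

\section{THEORY}

Following \citet{makar2022}, we write, for $P_t\in\cP$,
\begin{equation}\label{eq:split}
R_{P_t}(f)-\hat R^{\bu}_{P_s}(f)
=\underbrace{R_{P_t}(f)-R_{P^\circ}(f)}_{\text{structural risk gap}}
+\underbrace{R_{P^\circ}(f)-\hat R^{\bu}_{P_s}(f)}_{\text{learning gap}},
\end{equation}
and bound the two terms in turn. The appendix contains complete proofs.

\subsection{Bounding the structural risk gap}\label{sec:structural}

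This part allows any representation $\phi$. If $Y=g(\phi(\bX))$, the loss is a
function of the representation, which we denote by
$\ell(\phi)=\ell(h(\phi),g(\phi))$.

\begin{proposition}\label{prop:structural}
Suppose that $\mmd(\phi)\le\tau$, that $Y=g(\phi(\bX))$, and that $\ell(\phi)$
and $g(\phi)\ell(\phi)$ belong to $\Omega$. Then, for every $P_t\in\cP$,
\[
|R_{P_t}(f)-R_{P^\circ}(f)|\le\Big(1+\max_vP_s(V=v)\Big)\tau .
\]
\end{proposition}

For $\tau>0$ the right side is strictly less than $2\tau$, which is the original
bound. For $\tau=0$ the two risks are equal, so the strict inequality in the
original statement must be read as a weak one.

\subsection{Bounding the learning gap}\label{sec:learning}

\textbf{Complexity of the two classes.}
We now turn to the linear case.

\begin{proposition}\label{prop:rad}
The two classes satisfy
\[
\mathfrak R(\cF_{L_2})\le\frac{A\sqrt{B_\parallel^2+B_\perp^2}}{2\sqrt n},
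\qquad
\mathfrak R(\cF_{L_2,\mmd})\le\frac{K}{2\sqrt n}
\le\frac{AB_\parallel+\tau B_\perp/\|\Delta\|}{2\sqrt n}.
\]
For the corresponding classes of scores $\bw^\top\bx$, the same bounds hold with
$\sqrt n$ in place of $2\sqrt n$.
\end{proposition}

Proposition~5 of \citet{makar2022} is stated for the sigmoid classes, and its
proof treats the scores. Proposition~\ref{prop:rad} implies both versions. The
spare factor of two also covers the case where $\Omega$ contains the two losses
$\ell(\sigma(\cdot),0)$ and $\ell(\sigma(\cdot),1)$ but not the identity. Their
difference is the identity, so \eqref{eq:slab} holds with $2\tau$ and $K_1$ at
most doubles.

\textbf{Learning from weighted examples.}
The same constant $K$ controls the second term in \eqref{eq:split}.

\begin{proposition}\label{prop:learning}
Suppose that the losses of the predictors in $\cF_{L_2,\mmd}$ lie in a common
interval of length $M>0$. Let $0<\delta<1$ and $L=\log(1/\delta)$. With
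probability at least $1-\delta$, every $f\in\cF_{L_2,\mmd}$ satisfies
\begin{equation}\label{eq:learning}
R_{P^\circ}(f)-\hat R^{\bu}_{P_s}(f)
\le\big(3K+M\sqrt{2L}\big)\sqrt{\frac{\Lambda}{n}}+\frac{MCL}{3n}.
\end{equation}
\end{proposition}

On this event, \eqref{eq:split} is at most the right side of
\eqref{eq:learning} plus $2\tau$. This holds for all $P_t\in\cP$ and all
$f\in\cF_{L_2,\mmd}$ that meet the hypotheses of
Proposition~\ref{prop:structural}.

\textbf{Comparison with the original weighted bound.}
The bound in Appendix~E.1 of \citet{makar2022} is
\begin{equation}\label{eq:original}
\frac{C(\kappa+L)}{n}+\sqrt{\frac{\Lambda(\kappa+L)}{n}},
\qquad \kappa=\frac{c''(c')^2K_1^2\log n}{\varepsilon^2},
\end{equation}
where $c',c''$ are unspecified absolute constants and $\varepsilon$ is a
covering radius for functions with values in $[0,1]$. We read it with $n\ge2$,
$\varepsilon\le1$ and losses at most $1$, the last being a hypothesis of the
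theorem of \citet{cortes2010} from which it is derived.

Appendix~\ref{app:compare} shows that \eqref{eq:learning} implies
\eqref{eq:original} with the smaller value $\kappa=23K^2$, provided that
$\Omega$ is invariant under $\omega(s)\mapsto\omega(-s)$. The original value of
$\kappa$ is at least this large once $c''(c')^2\ge34$. The invariance holds for
the usual test classes, such as Lipschitz balls and those of radial kernels.
Without it, we obtain the same bound with a factor $2.4$ under the square root.

\textbf{The unweighted case.}
For $P_s=P^\circ$, the same appendix also states the bound
$K_1/\sqrt n+M\sqrt{L/(2n)}$. The result invoked there,
\citet[Theorem~11.3]{mohri2018}, gives $2K_1/\sqrt n$ as the first term. We
obtain $\tfrac32K/\sqrt n$ in Appendix~\ref{app:compare}. We neither prove nor
refute the printed coefficient $1$ as a uniform bound over the class.

\section{CONNECTIONS TO EXISTING WORK}

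\textbf{Shortcut removal.}
The setting, the decomposition \eqref{eq:split} and the observation
\eqref{eq:slab} are due to \citet{makar2022}. They also expand the risk over the
four label pairs, as do \citet{makardamour2022}. \citet{zheng2022} extend the
method to several shortcuts.

\textbf{Constrained linear classes.}
The second-moment computation in Lemma~\ref{lem:linear} is standard
\citep{bartlett2002}. The parameter $\theta$ acts as a Lagrange multiplier.
\citet[Proposition~1]{tulabandhula2014} use such a multiplier for a ball cut by
a half-space.

\textbf{Symmetrization and contraction.}
The conclusion of Lemma~\ref{lem:replace} also follows from symmetrization and
the contraction principle \citep{ledoux1991}. Our proof merges the two. It takes
the coordinatewise replacement from the known proofs of contraction
\citep{meir2003,maurer2016}, and the resampling of a maximizer from stability
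arguments \citep{bousquet2002}.

\textbf{Importance weighting.}
It is known that covering numbers can be avoided for weighted risks. The
closest result is \citet[Theorem~1]{azizzadenesheli2019}, which treats label
shift with unnormalized weights and combines a Rademacher term with a
Bernstein-type term. \citet{xu2021} obtain a complexity term proportional to
$\sqrt\Lambda$ for neural networks. A proof assembled along these lines would
use symmetrization, contraction, the bound for linear classes and concentration
of a supremum, and would still have to control $\sum_i u_i$. We keep only a
linear estimate, one replacement step and one tail bound.
Lemma~\ref{lem:tail} is the martingale argument of \citet{yurinskii1976}, which
we write out in full.

\section{DISCUSSION}

The guarantee for MMD-constrained shortcut removal can be proved with the
Cauchy--Schwarz inequality, Markov's inequality and conditioning. The argument
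also shows that the constraint improves the complexity bound over a wider range
of $\tau$. With $B=(B_\parallel^2+B_\perp^2)^{1/2}$, differentiating $K_\theta$
at zero gives $K<K_0$ whenever $\tau<AB_\perp\|\Delta\|/B$. The original
comparison $K_1<K_0$ requires $\tau<AB_\perp\|\Delta\|/(B+B_\parallel)$.

\textbf{Limitations.}
As in the original analysis, the weights are known, the constraint is on the
population MMD, and the learning gap is bounded only for linear scores. The
assumptions on $\Omega$ for the linear case hold for the $1$-Lipschitz
functions. They fail for the unit ball of the Gaussian kernel on $\R$, whose
members are bounded. Neither proof applies directly to that choice of $\Omega$.

\appendix

\section{PROOFS FOR SECTION~\ref{sec:structural}}

\begin{proof}[Proof of Proposition~\ref{prop:structural}]
Let $q_y=P_t(V=0\mid Y=y)$ and $p=P_s(V=0)$. Under both $\E_0$ and $\E_1$ the
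label has law $P_s(Y)$, so $R_{P_t}=\E_0[q_Y\ell]+\E_1[(1-q_Y)\ell]$. The same
formula with $p$ in place of $q_Y$ gives $R_{P^\circ}$. Since
$q_Y=q_0+(q_1-q_0)g(\phi)$, subtracting yields
\[
R_{P_t}-R_{P^\circ}
=(q_0-p)\,(\E_0-\E_1)[\ell]+(q_1-q_0)\,(\E_0-\E_1)[g\ell].
\]
Both differences of expectations are at most $\tau$ in absolute value. Finally,
$|q_0-p|\le\max(p,1-p)$ and $|q_1-q_0|\le1$.
\end{proof}

\section{PROOFS FOR SECTION~\ref{sec:learning}}

All maxima below run over a finite set $W$ of weight vectors from
$\cF_{L_2,\mmd}$. This loses nothing. Scores, losses and risks are continuous in
$\bw$, and our bounds do not depend on $W$, so we may let $W$ increase to a
countable dense subset. For $\cF_{L_2}$, Lemmas~\ref{lem:linear}
and~\ref{lem:replace} hold with $K_0$ in place of $K$, because the case
$\theta=0$ does not use \eqref{eq:slab}.

\begin{lemma}\label{lem:linear}
Every $\bw\in W$ and every input satisfy $|\bw^\top\bx|\le K$. If
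$(c_i,\bX_i)$ are independent copies of $(c,\bX)$, where $c$ is a bounded real
random variable, and $S=\sum_i(c_i\bX_i-\E[c\bX])$, then
\[
\E\max_{\bw}\bw^\top S\le K\sqrt{n\,\E c^2}.
\]
\end{lemma}

\begin{proof}
For any vector $\bs$, write $\bs=(I-\theta\Pi)\bs+\theta\Pi\bs$. By
$\|\bw\|\le A$ and \eqref{eq:slab},
\[
|\bw^\top\bs|\le A\,\|(I-\theta\Pi)\bs\|
+\frac{\theta\tau}{\|\Delta\|}\,\|\Pi\bs\|.
\]
At $\bs=\bx$ the right side is at most $K_\theta$. At $\bs=S$ its expectation is
at most $K_\theta\sqrt{n\,\E c^2}$, because independence gives
$(\E\|TS\|)^2\le\E\|TS\|^2\le n\,\E[c^2\|T\bX\|^2]$ for any matrix $T$. Minimize
over $\theta$.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $Z_1,\dots,Z_n$ be independent copies of a random element $Z$ that has the
input $\bX$ as a coordinate. Let $\psi_{\bw}$ and $c\ge0$ be bounded functions
with $|\psi_{\bw}(z)-\psi_{\bw'}(z)|\le c(z)\,|(\bw-\bw')^\top\bx|$, and let
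$\bar\psi_{\bw}=\E\psi_{\bw}(Z)$. Then
\[
\E\max_{\bw}\sum_i\big(\bar\psi_{\bw}-\psi_{\bw}(Z_i)\big)
\le2K\sqrt{n\,\E c(Z)^2}.
\]
\end{lemma}

\begin{proof}
Put $\xi=c(Z)\bX$, and let $\epsilon$ be an independent uniform sign. We claim
that for every function $a:W\to\R$,
\begin{equation}\label{eq:step}
\E\max_{\bw}\big[a(\bw)+\bar\psi_{\bw}-\psi_{\bw}(Z)\big]
\le\E\max_{\bw}\big[a(\bw)+2\epsilon\,\bw^\top\xi\big].
\end{equation}
Let $\hat\bw$ attain the maximum on the left, with ties broken in a fixed order.
Let $\bw'$ have the same law as $\hat\bw$ and be independent of $Z$. Then
$\E a(\hat\bw)=\E a(\bw')$ and $\E\bar\psi_{\hat\bw}=\E\psi_{\bw'}(Z)$, so the
left side equals
\[
\E\Big[\frac{a(\hat\bw)+a(\bw')}2+\psi_{\bw'}(Z)-\psi_{\hat\bw}(Z)\Big].
\]
Rename the two vectors $\bw_+$ and $\bw_-$ so that $(\bw_+-\bw_-)^\top\xi\ge0$.
By the Lipschitz condition, the bracket is at most
\[
\tfrac12\big[a(\bw_+)+2\bw_+^\top\xi\big]
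+\tfrac12\big[a(\bw_-)-2\bw_-^\top\xi\big].
\]
This is at most the average over $\epsilon$ of the maximum on the right of
\eqref{eq:step}, which proves the claim.

Apply \eqref{eq:step} for $i=1,\dots,n$, each time conditioning on the other
summands and taking $a$ to be their sum. We arrive at
$2\,\E\max_{\bw}\bw^\top\sum_i\epsilon_ic(Z_i)\bX_i$, and
Lemma~\ref{lem:linear} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
For the scores, use Lemma~\ref{lem:linear} with $c=\epsilon$. For the sigmoids,
use Lemma~\ref{lem:replace} with $Z=(\bX,\epsilon)$ and
$\psi_{\bw}=-\epsilon\,\sigma(\bw^\top\bX)$. Here $\bar\psi_{\bw}=0$, and we may
take $c=1/4$ because $0\le\sigma'\le1/4$. The displayed constants are $K_0$ and
$K\le K_1$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_n$ be independent with law $P_s$, and let
$\Phi=\max_{\bw}\sum_i\psi_{\bw}(Z_i)$, where $|\psi_{\bw}|\le Mu$. For $L>0$,
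with probability at least $1-e^{-L}$,
\[
\Phi\le\E\Phi+M\sqrt{2n\Lambda L}+MCL/3 .
\]
\end{lemma}

\begin{proof}
Rescale so that $M=1$. Let $\Phi_i$ be the maximum with summand $i$ deleted, and
let $\E_{\le i}$ denote expectation given $Z_1,\dots,Z_i$. Set
$D_i=\E_{\le i}[\Phi-\Phi_i]$, so that $|D_i|\le u_i$. Since $\Phi_i$ does not
involve $Z_i$,
\[
\Phi-\E\Phi=\sum_i\big(D_i-\E_{\le i-1}D_i\big).
\]
For $0<\lambda<3/C$, the exponential series and $k!\ge2\cdot3^{k-2}$ for
$k\ge2$ give
\[
\E_{\le i-1}e^{\lambda D_i}\le1+\lambda\E_{\le i-1}D_i+\gamma
\le e^{\lambda\E_{\le i-1}D_i+\gamma},
\qquad\gamma=\frac{\lambda^2\Lambda}{2(1-\lambda C/3)}.
\]
Hence $\E e^{\lambda(\Phi-\E\Phi)}\le e^{n\gamma}$. By Markov's inequality,
$\Phi-\E\Phi\le(L+n\gamma)/\lambda$ with probability at least $1-e^{-L}$. Take
$1/\lambda=C/3+\sqrt{n\Lambda/(2L)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learning}]
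Let $\eta$ be the right side of \eqref{eq:learning}. Put
$\ell_{\bw}(z)=\ell(\sigma(\bw^\top\bx),y)-\log2$ and
$r_{\bw}=\E_{P^\circ}\ell_{\bw}=\E_{P_s}[u\ell_{\bw}]$. The function
$\ell_{\bw}$ is $1$-Lipschitz in the score and vanishes at score zero, so
$|r_{\bw}|\le K$ by Lemma~\ref{lem:linear}. Clearing the denominator, we see that
$\bw$ violates \eqref{eq:learning} exactly when
\[
\sum_i\psi_{\bw}(Z_i)>0,\qquad
\text{where }\psi_{\bw}=u\cdot(r_{\bw}-\eta-\ell_{\bw}).
\]
Let $[m,m+M]$ contain the values of all the $\ell_{\bw}$. A vector with
$r_{\bw}-\eta<m$ never violates the bound, so we remove these vectors from $W$.
If none remain we are done. For the others, $r_{\bw}-\eta\in[m,m+M]$, and
therefore $|\psi_{\bw}|\le Mu$. Now
\[
\sum_i\psi_{\bw}(Z_i)=\sum_i\big(r_{\bw}-u_i\ell_{\bw}(Z_i)\big)
+r_{\bw}\sum_i(u_i-1)-\eta\sum_iu_i .
\]
Apply Lemma~\ref{lem:replace}, with $c=u$, to the first sum, and the
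Cauchy--Schwarz inequality to the second. Since $\E u=1$, the maximum $\Phi$ of
the left side satisfies
\[
\E\Phi\le2K\sqrt{n\Lambda}+K\sqrt{n(\Lambda-1)}-n\eta
\le-M\sqrt{2n\Lambda L}-MCL/3 .
\]
By Lemma~\ref{lem:tail}, $\Phi\le0$ with probability at least $1-\delta$.
\end{proof}

\subsection{Comparison with the original statements}\label{app:compare}

The calculations here are not needed for
Propositions~\ref{prop:structural}--\ref{prop:learning}.

\textbf{Weighted case.}
Suppose that losses are at most $1$, so that we may take $M\le1$. The last term
of \eqref{eq:learning} is then at most $CL/n$. By the Cauchy--Schwarz
inequality,
\[
\big(3K+M\sqrt{2L}\big)^2\le\big(\tfrac9{23}+2M^2\big)\big(23K^2+L\big),
\]
and the first factor is less than $2.4$. If $\Omega$ is invariant under
reflection, the class is closed under $\bw\mapsto-\bw$. The bound on the loss
then gives $\log(1+e^{|\bw^\top\bx|})\le1$, that is,
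$|\bw^\top\bx|\le s_0:=\log(e-1)<0.55$. All losses lie in
$[\log(1+e^{-s_0}),\log(1+e^{s_0})]$, an interval of length $s_0$. With $M=s_0$
the first factor is less than $1$, which gives \eqref{eq:original} with
$\kappa=23K^2$.

\textbf{Unweighted case.}
Let $P_s=P^\circ$ and $\Phi=\max_{\bw}\sum_i(r_{\bw}-\ell_{\bw}(Z_i))$. Write
\[
\ell(\sigma(s),y)=\log\big(2\cosh(s/2)\big)-(y-\tfrac12)s .
\]
The first term is $\tfrac12$-Lipschitz and contributes at most $K\sqrt n$ to
$\E\Phi$, by Lemma~\ref{lem:replace}. The second contributes at most
$\tfrac12K\sqrt n$, by Lemma~\ref{lem:linear} with $c=Y-\tfrac12$. The
inequality of \citet{mcdiarmid1989} states that a function of $n$ independent
variables, which changes by at most $M$ when any one variable is changed,
exceeds its mean by more than $M\sqrt{nL/2}$ with probability at most $e^{-L}$.
It applies to $\Phi$. Thus, with probability at least $1-\delta$, the learning
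gap is at most $\tfrac32K/\sqrt n+M\sqrt{L/(2n)}$ over the whole class.

\end{document}
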